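# Hamming Distance and Möbius Rigidity of Random Multidimensional Euclidean Approval Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Euclidean approval election, voters are points, candidates are balls, and each voter approves the balls that contain her. Measures such as the Hamming and Jaccard distances are applied to the ballots in the hope of revealing this hidden geometry. We determine how much of it the ballots contain.

Let $n$ voters and $m$ candidates be drawn independently in a fixed dimension $d\ge2$. Their densities are unknown, but bounded above and below on bounded connected domains that satisfy a mild overlap condition, and the radii are bounded away from zero. We prove that the Hamming distance from this election to *any* other $d$-dimensional Euclidean election equals the average distance between the two configurations after the best Möbius transformation, up to constant factors and an additive term of mean $O(1/\min(n,m))$. Consequently, if an adversary changes an $\varepsilon$ fraction of the entries, the optimal expected error of recovery up to a Möbius transformation is $\Theta(\varepsilon+1/\min(n,m))$. We also show that a continuous symmetric dissimilarity between balls can be estimated under all such distributions if and only if it is a continuous function of the inversive distance. The results are statistical, and we do not give an efficient algorithm.

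## 1 Introduction

Distances between binary vectors are used to cluster and visualize the candidates in approval elections. A recent manuscript [1] characterizes the Hamming and Jaccard distances axiomatically and observes that both separate candidates of different popularity, even when their supporters are related. It proposes new measures and judges them by how well they reflect the hidden positions in Euclidean elections, where the popularity of a candidate is an unknown radius.

This raises a question that no comparison of particular measures can settle: *what do the ballots reveal about the positions, and how accurately?* Three things make it difficult. The radii and the density of voters are unknown, so counts of common supporters do not translate into lengths. These counts also fluctuate at the relative order $n^{-1/2}$, which turns out to be far above the attainable error when $n$ and $m$ are comparable. Finally, real ballots are never exactly Euclidean, so a useful answer has to tolerate wrong entries.

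Our main result addresses all three. Let $N=\min(n,m)$, and let $P$ be drawn from a *regular culture* (Definition 3.1) in dimension $d\ge2$. The two-dimensional model of [1] is an example. We prove that, simultaneously for all $d$-dimensional configurations $P'$,

$$\text{Hamming distance of the ballots}\ \asymp\ \text{distance of }P'\text{ from }P\text{ modulo Möbius transformations},$$

up to an additive term of mean $O(1/N)$. Nothing else is assumed about $P'$. Its points may be arbitrarily clustered, and it may be chosen after seeing $P$.

Thus every configuration that explains most of the ballots is close to a Möbius image of the true one, and its error is linear in the fraction of unexplained entries. Table 1 lists the consequences.

Table 1: Expected error after the best Möbius transformation, for a regular culture with $d\ge2$.

| Observed data | Error | Theorem |
|---|---|---|
| All entries, an $\varepsilon$ fraction changed adversarially | $\Theta(\varepsilon+1/N)$ | 4.1 |
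| Exact entries, error measured in any $\ell_p$ mean, $p<\infty$ | $O(1/N)$ | 4.2 |
| $M$ random entries, each wrong with probability at most $q<\frac12$ | $O\big(\frac1N+\frac{(n+m)\log 2N}{(1-2q)^2M}\big)$ | 4.3 |

Furthermore, we use these results to characterize the geometric dissimilarities between candidates that can be learned without knowing the culture. Proofs omitted from the main text are in Appendices A and B.

## 2 Preliminaries

We fix $d\ge2$ and write $N=\min(n,m)$.

### 2.1 Euclidean Approval Elections

A *voter* is a point $x\in\mathbb R^d$. A *candidate* is a closed ball $y=(z,r)$ with center $z$ and radius $r>0$. Their *margin* is
$$g(x,y)=|x-z|-r,$$
and $x$ approves $y$ if $g(x,y)\le0$. A *configuration* $P=(x_1,\dots,x_n;y_1,\dots,y_m)$ determines a *profile* $A(P)\in\{0,1\}^{n\times m}$ of approvals. The normalized Hamming distance $H(A,A')$ is the fraction of entries in which two profiles differ.

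### 2.2 Möbius Distance

A *Möbius transformation* of $\mathbb R^d\cup\{\infty\}$ is a composition of similarities and inversions. It maps a ball to a ball, a half-space, or the exterior of a ball. In configurations other than the true one, we allow these generalized balls and the point $\infty$. Then $A(TP')=A(P')$ for every Möbius transformation $T$.

The *displacement* of a voter is $\delta(x,x')=\min(1,|x-x'|)$, and that of a candidate is $\delta(y,y')=\min(1,|z-z'|+|r-r'|)$. It equals $1$ if $x'=\infty$ or if $y'$ is not an ordinary ball. For $p\ge1$, let
$$\Delta_p(P,P')=\inf_T\Big(\frac1n\sum_i\delta(x_i,Tx_i')^p+\frac1m\sum_j\delta(y_j,Ty_j')^p\Big)^{1/p},$$
where $T$ ranges over Möbius transformations. We write $\Delta=\Delta_1$.

## 3 Geometric Characterization of the Hamming Distance

We first describe the admissible distributions.

**Definition 3.1** (Regular Culture)**.** A pair $(\mu,\nu)$ of distributions of voters and of candidates is a *regular culture* if there are $\kappa>0$ and bounded connected open sets $U\subset\mathbb R^d$ and $V\subset\mathbb R^d\times(\kappa,\infty)$ such that:

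1. $\mu$ and $\nu$ have densities that lie in $[\kappa,1/\kappa]$ on $U$ and $V$, respectively, and vanish elsewhere;
2. every $x\in U$ lies on the sphere of some $y\in V$ at distance at least $\kappa$ from the complement of $V$;
3. the sphere of every $y\in V$ contains some $x\in U$ at distance at least $\kappa$ from the complement of $U$.

For example, let voters and centers be uniform in $(0,1)^d$, and let radii be uniform in $(r_-,r_+)$, where $0<r_-<r_+<\frac12$. Conditions 2 and 3 follow by walking toward the center of the cube. The planar experiments of [1] use $r_-=0.1$ and $r_+=0.33$.

From now on, all members of $P$ are drawn independently from a regular culture. The positive constants $c,C$ may change from line to line and depend on the culture, but not on $n$ or $m$.

**Theorem 3.2.** *For every regular culture in dimension $d\ge2$ there is a constant $C$ with the following property. For all $n,m$ there is a random variable $Z=Z(P)>0$ with $\mathbb EZ\le C/N$ such that every $d$-dimensional configuration $P'$ satisfies*
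$$\Delta(P,P')\le C\,H(A(P),A(P'))+Z\qquad\text{and}\qquad H(A(P),A(P'))\le C\,\Delta(P,P')+Z.$$

*Proof sketch.* The second inequality is a counting argument, so we describe the first. The full proof is in Appendix A.

A local version of the classical construction of projective coordinates shows that if $H=o(1)$, then most displacements are $o(1)$ after a Möbius transformation. Let $s$ be the smallest scale to which most displacements can be reduced. An expansion property of the pairs with small margin bounds the mean displacement by $O(s+H+Z)$.

Suppose that $s$ is much larger than $H+Z$. We divide the displacements by $s$ and pass to a limit. This gives velocities of points and spheres that preserve incidence. We show that such velocities come from a Möbius flow. Running the flow backward halves $s$, which is a contradiction. □

The assumption $d\ge2$ is necessary, since on the line every increasing homeomorphism preserves the profile. The next section shows that the order of $\mathbb EZ$ cannot be improved.

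## 4 Recovering Positions

A *best fit* to some observed entries is a configuration whose profile disagrees with as few of them as possible. This definition does not refer to the culture.

**Theorem 4.1.** *Fix a regular culture with $d\ge2$, and let $\varepsilon\in[0,1]$. Suppose that an adversary who knows $P$ changes at most an $\varepsilon$ fraction of the entries of $A(P)$. Every best fit $\hat P$ satisfies*
$$\mathbb E\,\Delta(P,\hat P)\le C(\varepsilon+1/N).$$
*Conversely, if $N\ge C$, then for every estimator $\hat P$, even one that knows the culture, some such adversary forces $\mathbb E\,\Delta(P,\hat P)\ge c(\varepsilon+1/N)$.*

*Proof.* A best fit has $H(A(P),A(\hat P))\le2\varepsilon$, so Theorem 3.2 gives the upper bound. The lower bound is proved in Appendix B. □

For exact data, large individual errors are rare.

**Theorem 4.2.** *For a regular culture with $d\ge2$ and every $p\in[1,\infty)$,*
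$$\mathbb E\sup_{P':\,A(P')=A(P)}\Delta_p(P,P')\le C_p/N.$$

In particular, the *largest* displacement after the best Möbius transformation has mean at most $C_p\max(n,m)^{1/p}/N$.

Random errors are much less harmful than adversarial ones, and most entries may be missing.

**Theorem 4.3.** *Fix a regular culture with $d\ge2$. Suppose that $M$ entries are sampled uniformly with replacement. Each is reported wrongly, independently, with a probability that may depend on the entry but is at most $q<\frac12$. Every best fit satisfies*
$$\mathbb E\,\Delta(P,\hat P)\le C\Big(\frac1N+\frac{(n+m)\log 2N}{(1-2q)^2M}\Big).$$

## 5 Characterization of the Inversive Distance

We return to the dissimilarity of two candidates. We ask that it depend only on the two balls and that it be learnable from the ballots.

**Definition 5.1** (Recoverability)**.** A function $f$ of two balls is *recoverable* if there is a real function $\hat f$ of profiles such that, under every regular culture, $\hat f(A(P))-f(y_1,y_2)\to0$ in probability as $N\to\infty$.

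The classical *inversive distance* is
$$I(y,y')=\frac{|z-z'|^2-r^2-r'^2}{2rr'}.$$
It extends to generalized balls and is Möbius invariant.

**Theorem 5.2.** *For $d\ge2$, a continuous symmetric function $f$ of two balls is recoverable if and only if $f=h\circ I$ for a continuous function $h$.*

**Example 5.3.** Concentric discs of radii $4$ and $2$ have $I=-5/4$. So do discs of radii $4$ and $1$ whose centers are $\sqrt7$ apart. No continuous symmetric recoverable function distinguishes these pairs.

In general, two balls are nested exactly when $I\le-1$, and every such value is attained by a concentric pair. Hence, if a function as in Theorem 5.2 vanishes on candidates that differ only in radius, it vanishes on *all* nested pairs. Vanishing on nested approval sets is the distinctive feature of the geometric Jaccard measure, which performed well in [1].

## 6 Related Work

Euclidean approval models are studied in [2, 3], and the manuscript [1] compares dissimilarity measures on them experimentally. We know of no earlier identification or stability theorem for this model with unknown radii and densities.

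The closest results concern other kinds of observations. For ordinal embedding, Kleindessner and von Luxburg [4] prove consistency. Arias-Castro [5] obtains the rate $(\log n/n)^{1/d}$ for random points from all comparisons of distances. Arias-Castro, Berenfeld, and Kane [6] prove uniqueness in the limit for rankings. Dani, Díaz, Hayes, and Moore [7] reconstruct random geometric graphs with a common radius and uniform density in polynomial time, using counts of common neighbors. In their densest regime, the maximum error in the unit square is $O(\sqrt{\log n/n})$. Goaoc et al. [8] prove a qualitative projective rigidity theorem for limits of order types.

Our proof draws on several classical ideas. The rigidity of maps that preserve circles exactly goes back to Möbius and Carathéodory [9]. Appendix A.2 adapts the nets of Möbius and von Staudt to inequalities; for a local version with exact incidences, see Shiffman [10]. Deriving nonlinear stability from a linearized statement is the approach of Reshetnyak [11], there for Sobolev maps. Lemma A.6 is related to sampling in the cut norm [12] and uses the offset technique of [13]. Counting sign patterns to complete a binary matrix, as in Theorem 4.3, is due to Srebro, Alon, and Jaakkola [14].

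## 7 Conclusions

For regular cultures in dimension at least two, the Hamming distance to a random election measures geometric distance modulo Möbius transformations, down to the optimal resolution $1/N$. This gives the exact order of the recovery error under adversarial changes and singles out the inversive distance.

Our constants come from compactness and are not explicit. It remains open whether the rate in Theorem 4.1 can be attained in polynomial time, and whether the logarithm in Theorem 4.3 is needed.

## References

[1] Anonymous. Axiomatic characterization of the Hamming and Jaccard distances. Manuscript submitted to NeurIPS, 2025.

[2] E. Elkind and M. Lackner. Structure in dichotomous preferences. *IJCAI*, 2015.

[3] M. Godziszewski, P. Batko, P. Skowron, and P. Faliszewski. An analysis of approval-based committee rules for 2D-Euclidean elections. *AAAI*, 2021.

[4] M. Kleindessner and U. von Luxburg. Uniqueness of ordinal embedding. *COLT*, 2014.

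[5] E. Arias-Castro. Some theory for ordinal embedding. *Bernoulli*, 23, 2017.

[6] E. Arias-Castro, C. Berenfeld, and D. Kane. Theoretical foundations of ordinal multidimensional scaling, including internal unfolding and external unfolding. arXiv:2310.00211.

[7] V. Dani, J. Díaz, T. P. Hayes, and C. Moore. Reconstruction of random geometric graphs: Breaking the $\Omega(r)$ distortion barrier. *ICALP*, 2022.

[8] X. Goaoc, A. Hubard, R. de Joannis de Verclos, J.-S. Sereni, and J. Volec. Limits of order types. *SoCG*, 2015; extended version, 2018.

[9] C. Carathéodory. The most general transformations of plane regions which transform circles into circles. *Bull. Amer. Math. Soc.*, 43, 1937.

[10] B. Shiffman. Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball. *Enseign. Math.*, 41, 1995.

[11] Yu. G. Reshetnyak. *Stability Theorems in Geometry and Analysis*. Kluwer, 1994.

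[12] M. Rudelson and R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. *J. ACM*, 54, 2007.

[13] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

[14] N. Srebro, N. Alon, and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS*, 2004.

[15] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.

[16] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

## A Proof of Theorem 3.2

An *agent* is a voter or a candidate, and its *partners* are the agents of the other kind. Given $P$ and $P'$, put $a_i=\delta(x_i,x_i')$, $b_j=\delta(y_j,y_j')$, and
$$\varphi(s)=\frac{|\{i:a_i>s\}|}{n}+\frac{|\{j:b_j>s\}|}{m}.$$
The *mean displacement* is $\frac1n\sum a_i+\frac1m\sum b_j$. A pair $(i,j)$ is *flipped* if the two profiles differ there, and $H$ is the fraction of flipped pairs.

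### A.1 Lifts

Let $D=d+2$. The *lifts* $u(x),v(y)\in\mathbb R^D$ are the unit vectors in the directions
$$(1,\,x,\,|x|^2)\qquad\text{and}\qquad(|z|^2-r^2,\,-2z,\,1),$$
and $u(\infty)=(0,0,1)$. Every generalized ball is $\{x:\langle u(x),v\rangle\le0\}$ for a unique unit vector $v$, its lift.

Points correspond to the null lines of $Q(u)=u_1^2+\dots+u_d^2-u_0u_{d+1}$. Möbius transformations correspond to the linear maps that preserve $Q$ up to a positive factor. Both lifts are smooth embeddings, and $v$ has open image in the unit sphere. We use three elementary facts.

**(F1)** For $x\in U$ and $y\in V$, the number $\langle u(x),v(y)\rangle$ is $g(x,y)$ times a factor in $[c,C]$. For arbitrary $x',y'$, the displacements $\delta(x,x')$ and $\delta(y,y')$ are within constant factors of the distances between the lifts.

**(F2)** The lifts of a nonempty open piece of the sphere of $y$ are not covered by finitely many proper subspaces of $v(y)^\perp$, because $d\ge2$. Dually, the lifts of the balls whose spheres pass through $x$, near a given such ball, span $u(x)^\perp$.

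**(F3)** Let $w$ be a unit vector with $\langle u(x),w\rangle\langle u(x),v(y)\rangle\ge0$ on an open set that meets the sphere of $y$. Then $w=v(y)$, since $w$ must vanish on a piece of that sphere.

### A.2 Qualitative Rigidity

Let $E$ be a finite-dimensional real vector space. A *tracked point* is a nonzero $u\in E$ together with a sequence $(u^k)$ in $E$. A *tracked hyperplane* is the same kind of object in $E^*$. We allow an element and its sequence to be multiplied by a common nonzero scalar.

Families $\mathcal P$ of tracked points and $\mathcal L$ of tracked hyperplanes are *compatible* if, whenever $u\in\mathcal P$, $v\in\mathcal L$, and $\langle u,v\rangle\ne0$, we have $\langle u,v\rangle\langle u^k,v^k\rangle>0$ for all large $k$. This property is preserved by applying any $B_k\in GL(E)$ to all $u^k$ and its inverse adjoint to all $v^k$. Brackets denote projective classes.

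**Lemma A.1.** *Let $\mathcal P,\mathcal L$ be compatible, with $\mathcal P$ spanning $E$. Suppose that every functional near $v\neq0$ occurs in $\mathcal L$, and that $u_1,\dots,u_l\in\mathcal P$ form a basis of $v^\perp$. Then, for large $k$, the $u_i^k$ are independent. Moreover, $v$ can be tracked, compatibly with $\mathcal P$, by functionals that vanish on them.*

*Proof.* Fix $u_0\in\mathcal P$ outside $v^\perp$, and let $u\in\mathcal P$ be any point outside $v^\perp$. Choose $2^l$ members of $\mathcal L$ that realize all strict sign patterns on $u_1,\dots,u_l$ and have the sign of $v$ on $u_0$ and $u$. For large $k$, their $k$th terms realize the same signs.

It follows that the $u_i^k$ are independent. A set meeting every open orthant has $0$ in its convex hull, so some convex combination of these $k$th terms vanishes on all $u_i^k$. It has the required signs on $u_0^k$ and $u^k$. The annihilator of the $u_i^k$ is a line, and the sign on $u_0^k$ selects a ray in it independently of $u$. Take $v^k$ on this ray. □

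The dual statement holds by symmetry.

**Lemma A.2.** *Let $\dim E=3$, and let $p_0$ be a point on a projective line $\ell_0$. Suppose that compatible families contain all points near $p_0$ and all lines near $\ell_0$. Then there are $B_k\in GL(E)$ and an open set $O\supset\ell_0$ such that $[B_ku^k]\to[u]$ for every tracked point with $[u]\in O$.*

*Proof.* Consider the points of the square $[0,1]^2$, the two points at infinity of the axes, and all lines of slope $0,\infty,\pm1$ that meet the square. We can choose projective coordinates in which $p_0$ is the center of the square and all these objects lie in the given open neighborhoods.

Indeed, send a line of slope $2$ that misses the square to infinity. Choose an affine chart $(s,t)$ with the center at the origin, in which the other lines of slope $2$ are vertical. The listed points are now bounded, and the listed lines are $t=as+b$ with $(a,b)$ bounded. For small $\epsilon$, the map $(s,t)\mapsto(\epsilon s,\epsilon^2t)$ brings them arbitrarily close to the origin and to the line $t=0$, respectively. Identify this point and line with $p_0$ and $\ell_0$.

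Choose tracked points at the four corners. By Lemma A.1, their $k$th terms are eventually in general position. After applying suitable $B_k$, we have $[u^k]=[u]$ at the corners.

Now construct the sides, the two points at infinity, the diagonals, the center, the midlines, and the midpoints of the sides. Repeat in the four subsquares, and so on. Each step is a join or an intersection, so Lemma A.1 or its dual adds the new element to our compatible families. By induction, its $k$th term is eventually a nonzero multiple of itself.

Any two constructed lines miss a common constructed point, so their multipliers eventually have the same sign. Replacing $B_k$ by $-B_k$ where necessary, we make the multiplier of each constructed line eventually positive.

Every tracked point inside the square is squeezed between horizontal and vertical dyadic lines. Hence $u^k/|u^k|\to u/|u|$. Next, let a tracked line $v$ meet the open square. Every limit point $w$ of $v^k/|v^k|$ satisfies $\langle u,w\rangle\langle u,v\rangle\ge0$ there, so $w=v/|v|$. The dual argument gives convergence of every tracked point on every line near $\ell_0$. These lines cover an open set containing $\ell_0$. □

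**Lemma A.3.** *Let compatible families in $\mathbb R^D$ track all $u(x)$, $x\in U$, and all $v(y)$, $y\in V$, possibly several times each. Suppose that the terms of each tracked point are lifts $u(x^k)$. Then there are Möbius transformations $T_k$ with $T_kx^k\to x$ for every tracked point.*

*Proof.* We first find linear maps that work near a given $x_0\in U$. Choose $y_0\in V$ whose sphere contains $x_0$. By (F2), there are tracked points $e_1,\dots,e_{D-1}$ forming a basis of $v(y_0)^\perp$ in which $u(x_0)$ has no zero coordinate. By Lemma A.1, after applying linear maps we may assume $e_i^k=e_i$.

For $2\le j\le D-1$, call the $e_i$ with $i\ne1,j$ *anchors*, and let $E_j$ be the three-dimensional quotient by their span. We check the hypotheses of Lemma A.2 in $E_j$, at the images of $u(x_0)$ and $v(y_0)$.

- *Lines.* Let $v$ be near $v(y_0)$ and vanish on the anchors. By (F2), two further tracked points complete the anchors to a basis of $v^\perp$. Lemma A.1 then tracks $v$ by functionals that descend to $E_j$.
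- *Points.* The tangent hyperplane of $\{Q=0\}$ at $u(x_0)$ contains the lift of no other point. There are $d-1\ge1$ anchors, so this hyperplane maps onto $E_j$. Hence the projected points cover a neighborhood of the image of $[u(x_0)]$.

We obtain maps $B_k^j$ that give projective convergence in $E_j$ for $e_1$, for $e_j$, and for all tracked points in a neighborhood $U_0$ of $x_0$ common to all $j$.

Choose tracked points $e_D,e_0$ in $U_0$ so that $e_1,\dots,e_D$ is a basis in which $e_0$ has no zero coordinate. In each $E_j$, the points $e_1,e_j,e_D,e_0$ form a projective frame, and eventually so do their $k$th terms. Therefore $e_0^k,\dots,e_D^k$ is eventually a projective frame of $\mathbb R^D$. Let $B_k$ send each $[e_i^k]$ to $[e_i]$.

The map $B_k$ acts on $E_j$. There $B_k^jB_k^{-1}$ tends projectively to the identity, because it does so on a frame. Let $t_1,\dots,t_D$ be the coordinates in our basis. For tracked points in $U_0$, the ratios $(t_1:t_j:t_D)$ of $B_ku^k$ thus converge to those of $u$. Since $t_1\ne0$ near $x_0$, we get $[B_ku^k]\to[u]$ on a neighborhood of $x_0$.

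If two such neighborhoods overlap, the overlap contains a projective frame. The two sequences of maps then differ by maps tending projectively to the identity, so either sequence works on both neighborhoods. As $U$ is connected, one sequence $B_k$, applied to the original terms, works on all of $U$.

The form $Q\circ B_k^{-1}$ vanishes at every $B_ku(x^k)$. After normalization, its limit points vanish on $u(U)$ and are therefore multiples of the irreducible form $Q$. So $\lambda_kQ\circ B_k^{-1}\to Q$ for some scalars $\lambda_k$. They are eventually positive, since $Q$ has signature $(d+1,1)$.

The map $G\mapsto Q\circ G$ is a submersion at the identity. Hence $\lambda_kQ\circ B_k^{-1}=Q\circ G_k$ with $G_k\to\mathrm{id}$. The maps $G_kB_k$ induce the required Möbius transformations. □

**Lemma A.4.** *Let $P_k$ be configurations in $U$ and $V$ whose empirical distributions converge weakly to $\mu$ and $\nu$. Let $P_k'$ satisfy $H_k\to0$. After replacing each $P_k'$ by a suitable Möbius image, $\varphi_k(s)\to0$ for every $s>0$.*

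*Proof.* Choose $l_k\to\infty$ with $l_kH_k\to0$, and select $l_k$ candidates at random with replacement. Call a voter *good* if she forms no flipped pair with a selected candidate. We can fix the selections so that their empirical distributions tend to $\nu$ and the fraction of good voters tends to $1$.

Every $x\in U$ is a limit of good voters, and every $y\in V$ is a limit of selected candidates. Track these limits by the corresponding lifts in $P_k'$, using all such sequences. To make the signs strict, subtract a small positive multiple of $(1,0,1)$ from the lifts of the candidates. The families are compatible, so Lemma A.3 applies. After the resulting transformations, the displacements of good voters tend to zero uniformly on compact subsets of $U$.

All but an $o(1)$ fraction of the candidates have at most a $\sqrt{H_k}$ fraction of flipped entries. Suppose that a sequence of these tends to $y\in V$. Every $x\in U$ is a limit of good voters that are not flipped against them. By (F3), their lifts in $P_k'$ tend to $v(y)$. Their displacements therefore also tend to zero uniformly on compact sets. □

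### A.3 Pairs with Small Margin

A *scale* is a power of two in $[1/N,1]$. A family of nonnegative functions $W(t)$ of $P$, indexed by scales, is *negligible* if $\mathbb EW(t)\le Ce^{-ctN}$. In that case,
$$\mathbb E\sum_t t^pW(t)\le C_pN^{-p}\qquad(p\ge1).\tag{1}$$
Note that the partners with $|g|\le t$ have measure at most $Ct$, for every agent.

Let $\Psi$ be the countable set of nonnegative, compactly supported, continuous piecewise linear functions on $\mathbb R$ with rational breakpoints and rational values at them. For $\psi\in\Psi$, put $K_t(x,y)=\psi(g(x,y)/t)/t$.

Let $\sigma$ be the measure on incident pairs $(x,(z,|x-z|))$ whose density in $(x,z)$ is the product of the densities of $\mu$ and $\nu$. Its marginals are at most $C\mu$ and $C\nu$.

**Lemma A.5.** *As $t\to0$, the bilinear form of $K_t$ on $L^2(\mu)\times L^2(\nu)$ converges in operator norm to $(f,h)\mapsto(\int\psi)\int fh\,d\sigma$.*

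*Proof.* Absorb the bounded densities into $f$ and $h$. For fixed $r$ and small $t$, the kernel acts by convolution with $\int\psi(\tau)S_{r+t\tau}\,d\tau$, where $S_\rho$ is surface measure on the sphere of radius $\rho$.

We have $\widehat S_\rho(w)=\rho^{d-1}\widehat S_1(\rho w)$. Since $d\ge2$, the continuous function $\widehat S_1$ vanishes at infinity. Thus the Fourier multipliers converge to $(\int\psi)\widehat S_r$ uniformly in $w$ and $r$. Apply Plancherel's theorem, and then Cauchy–Schwarz in $r$. □

For $f\in[0,1]^n$ and $h\in[0,1]^m$ with means $\bar f,\bar h$, write $K[f,h]=\frac1{nm}\sum_{i,j}K(x_i,y_j)f_ih_j$. Given $\psi\in\Psi$ and a rational $\gamma>0$, fix $t_*$ such that $K_t$ is within $\gamma/2$ of its limit for all $t\le t_*$.

**Lemma A.6.** *There is a negligible family $W=W_{\psi,\gamma}$ such that, for all scales $t\le t_*$ and all $f,h$,*
$$|K_t[f,h]-K_{t_*}[f,h]|\le2\gamma(\bar f+\bar h)+W(t).$$

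*Proof.* Constants here may depend on $\psi$ and $\gamma$. Let $K=\pm(K_t-K_{t_*})$. Its operator norm is at most $\gamma$. Also $|K|\le C/t$, and the integral of $|K|$ in either variable is at most $C$. For probability measures $\lambda$ on $U$ and $\lambda'$ on $V$, define
$$\Phi(\lambda,\lambda';\alpha,\beta)=\sup_{0\le f,h\le1}\Big[\iint Kfh\,d\lambda\,d\lambda'-\alpha\!\int\! f\,d\lambda-\beta\!\int\! h\,d\lambda'\Big]\ge0.$$
The norm bound gives $\Phi(\mu,\nu;\gamma,\gamma)=0$. Optimizing over $f$ turns the first two terms into $\int(Kh-\alpha)_+\,d\lambda$, where $Kh(x)=\int K(x,y)h(y)\,d\lambda'(y)$.

Let $\epsilon_i$ be independent uniform signs. The contraction inequality [15] states that $\mathbb E\sup_h[\sum\epsilon_i\chi(F_i(h))+G(h)]\le\mathbb E\sup_h[\sum\epsilon_iF_i(h)+G(h)]$ for bounded real functions $F_i,G$ and $1$-Lipschitz $\chi$. Let $\mu_n,\nu_m$ be the empirical distributions. For fixed $\lambda'$, symmetrization and contraction give
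$$\begin{aligned}
\mathbb E\,\Phi(\mu_n,\lambda';\alpha,\beta+\gamma)-\Phi(\mu,\lambda';\alpha,\beta)
&\le\mathbb E\sup_h\Big[\frac2n\sum_i\epsilon_i(Kh(x_i)-\alpha)_+-\gamma\!\int\! h\,d\lambda'\Big]\\
&\le\mathbb E\sup_h\Big[\frac2n\sum_i\epsilon_iKh(x_i)-\gamma\!\int\! h\,d\lambda'\Big]\\
&=\int\mathbb E\Big(\frac2n\sum_i\epsilon_iK(x_i,y)-\gamma\Big)_+d\lambda'(y).
\end{aligned}$$
Each $\epsilon_iK(x_i,y)$ has absolute value and variance at most $C/t$. By Bernstein's inequality and $tn\ge1$, the last expression is at most $Ce^{-ctn}$.

Apply this with $\lambda'=\nu$. Then condition on the voters and apply it with the roles exchanged. We get $\mathbb E\,\Phi(\mu_n,\nu_m;2\gamma,2\gamma)\le Ce^{-ctN}$. Let $W(t)$ be the sum of $\Phi(\mu_n,\nu_m;2\gamma,2\gamma)$ over the two signs of $K$, and set $W(t)=0$ for $t>t_*$. □

### A.4 Large Displacements

**Lemma A.7.** *There is a power of two $\theta<1$ with the following property. For every agent in $U$ or $V$ and every $t\le\theta$, there are at most $1/\theta$ sets of partners, called tests. Each has measure at least $\theta t$ and consists of partners with $t<|g|\le2t$. If the agent is displaced by more than $t/\theta$, then for one of its tests, every member displaced by at most $\theta t$ forms a flipped pair with it.*

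*Proof.* Let $w$ be the lift of the agent. We parametrize its partners near the one given by Definition 3.1, using a parameter $\omega$ and the margin $\tau$.

- For a voter $x$, use $(\omega,|x-\omega|-\tau)$, with $\omega$ in a ball of small fixed radius.
- For a candidate $(z,r)$, use $z+(r+\tau)\omega$, with $\omega$ in a cap of the unit sphere of small fixed radius.

Let $\lambda(\omega,\tau)$ be the lift of the partner. It is uniformly Lipschitz. By (F2) and compactness, $\max_\omega|\langle e,\lambda(\omega,0)\rangle|\ge2c|e|$ for all $e\perp w$, uniformly over agents.

Cover the range of $\omega$ by boundedly many balls or caps of a sufficiently small fixed radius. For each $e\perp w$, on one of them $\langle e,\lambda(\omega,\tau)\rangle$ has constant sign and absolute value at least $c|e|$ for $|\tau|\le2\theta$. The tests are the products of these sets with $(t,2t]$ and with $[-2t,-t)$. For small $\theta$, their number and measures are as claimed.

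Write the displaced lift as $w'=\beta w+e$ with $e\perp w$. Choose the test on which $\langle e,\lambda\rangle$ is large and has the sign opposite to $\tau$. On this test,
$$-\operatorname{sign}(\tau)\langle w',\lambda\rangle\ge c|e|-\beta|\langle w,\lambda\rangle|,\qquad ct\le|\langle w,\lambda\rangle|\le Ct.$$
If $\beta\le-\frac12$, the lower bound is at least $ct/2$. Otherwise, $|e|\ge|w'-w|/2\ge ct/\theta$ by (F1), and the lower bound is at least $t$ for small $\theta$. Displacing the partner by at most $\theta t$ changes the inner product by at most $C\theta t$. So the pair is flipped when $\theta$ is small enough. □

**Lemma A.8.** *For every $p\ge1$ there are $\pi_p>0$ and $Z_p=Z_p(P)\ge1/N$, with $\mathbb EZ_p^p\le C_pN^{-p}$, such that for every $P'$ and $s>0$ with $\varphi(s)\le\pi_p$,*
$$\frac1n\sum_ia_i^p+\frac1m\sum_jb_j^p\le C_p\big(s^p+H+Z_p^p\big).$$

*Proof.* By rounding, we may assume that $s$ is a scale. Choose the tests measurably. Call an agent *deficient* at a scale $t\le\theta$ if one of its tests contains less than a $\theta t/2$ fraction of its sampled partners. Let $F(t)$ be the fraction of deficient voters plus that of deficient candidates, with $F(t)=0$ for $t>\theta$. By Chernoff's bound, $F$ is negligible.

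Let $H_t$ be the fraction of all pairs that are flipped and satisfy $t<|g|\le2t$. Then $\sum_tH_t\le H$.

Apply Lemma A.6 with some $\psi$ that is at least $1$ on $[-2,2]$, and with $\gamma\le\theta^{2p+1}/24$. For a scale $t\le\theta$, put $S=\{i:a_i>t/\theta\}$ and $R=\{j:b_j>\theta t\}$. The pairs in $S\times R$ with $|g|\le2t$ form a fraction at most
$$t\big[2\gamma\varphi(\theta t)+C_\gamma\varphi(\theta t)^2+W(t)\big]$$
of all pairs. This also holds for $t>t_*$, since $K_t$ is then bounded.

Each nondeficient voter in $S$ has at least $\theta tm/2$ partners in the test given by Lemma A.7. Each of them lies in $R$ or gives a flipped pair. Adding the symmetric estimate for candidates, we obtain
$$\varphi(t/\theta)\le F(t)+\frac4\theta\Big[\frac{H_t}t+2\gamma\varphi(\theta t)+C_\gamma\varphi(\theta t)^2+W(t)\Big].$$
Set $\pi_p=\gamma/C_\gamma$. For $s/\theta\le t\le\theta$ we have $\varphi(\theta t)\le\pi_p$, and so
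$$(t/\theta)^p\varphi(t/\theta)\le\tfrac12(\theta t)^p\varphi(\theta t)+C_p\big[H_t+t^p(F(t)+W(t))\big].$$

Define $Z_p^p=N^{-p}+\sum_tt^p(F(t)+W(t))$, whose mean is bounded by (1). Let $\Sigma=\sum_{t\ge s}t^p\varphi(t)$, a finite sum over scales. Summing the last inequality gives $\Sigma\le\Sigma/2+C_p(s^p+H+Z_p^p)$. The quantity to be bounded is at most $2s^p+2^p\Sigma$. □

### A.5 Small Displacements

Suppose that a point $x$ on the sphere of $y=(z,r)$ has velocity $\xi$, and that $y$ has velocity $\eta=(\zeta,\rho)$. Then the margin has derivative
$$L=(x-z)\cdot(\xi-\zeta)/r-\rho.$$
A *Möbius field* is the velocity field of a one-parameter group of Möbius transformations. It also induces velocities of balls, and these satisfy $L=0$.

Möbius fields form a finite-dimensional space of polynomial fields. For $d\ge3$, every smooth field on a ball whose symmetrized derivative is everywhere a scalar matrix is a Möbius field; this is the infinitesimal Liouville theorem [11]. For $d=2$, the Möbius fields are the complex polynomials of degree at most two.

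**Lemma A.9.** *Let $\mu(dx)\alpha_x(d\xi)$ and $\nu(dy)\beta_y(d\eta)$ be probability measures with finite first moments. Suppose that $L=0$ almost everywhere for $\sigma(dx,dy)\alpha_x(d\xi)\beta_y(d\eta)$. Then $\xi$ and $\eta$ are almost surely the velocities given by a single Möbius field.*

*Proof.* The conditional means $\bar\xi(x)$ and $(\bar\zeta,\bar\rho)(y)$ are integrable and satisfy
$$w\cdot\bar\xi(x)=w\cdot\bar\zeta(x-w,|w|)+|w|\,\bar\rho(x-w,|w|)$$
for almost all $(x,w)$ with $x\in U$ and $(x-w,|w|)\in V$. Fix $x_0\in U$ and an admissible $w_0$. Near $(x_0,w_0)$, the equation is preserved by mollification in $x$. Denote the mollified $\bar\xi$ by $X$. By continuity, for almost every $r$ near $|w_0|$, the mollified equation holds for all nearby $x,w$ with $|w|=r$.

Take a unit vector $\omega$ near $w_0/|w_0|$ and a unit vector $e\perp\omega$. Put $\omega_\vartheta=\omega\cos\vartheta+e\sin\vartheta$. The equation says that
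$$f(\vartheta)=\omega_\vartheta\cdot X(x-r\omega+r\omega_\vartheta)$$
is locally a combination of $1$, $\cos\vartheta$, and $\sin\vartheta$. Thus $f'''(0)+f'(0)=0$, which reads
$$-3r\big[\omega\cdot\partial X(e)+e\cdot\partial X(\omega)\big]+3r^2\big[e\cdot\partial^2X(e,e)-\omega\cdot\partial^2X(e,\omega)\big]+r^3\,\omega\cdot\partial^3X(e,e,e)=0.$$
This holds for infinitely many $r$, so each coefficient vanishes.

By the first coefficient, the symmetrized derivative has an open set of eigenvectors and is therefore scalar. For $d\ge3$, this makes $X$ a Möbius field. For $d=2$, it makes $X$ holomorphic. The last coefficient then gives $\operatorname{Im}(X'''e^2)=0$ for $e$ in an arc, so $X'''=0$, with the same conclusion.

Removing the mollification shows that $\bar\xi$ agrees almost everywhere with a Möbius field near $x_0$. By connectedness, it is the same field throughout $U$.

Subtract this field and its induced velocities, so that $\bar\xi=0$. Averaging over $\xi$ shows that, for almost every $(y,\eta)$, the affine function $(x-z)\cdot\zeta+r\rho$ vanishes on an open piece of the sphere of $y$. Hence $\eta=0$. Then, for almost every $(x,\xi)$, we have $(x-z)\cdot\xi=0$ on an open set of $z$. Hence $\xi=0$. □

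**Lemma A.10.** *Let the empirical distributions of $P_k$ converge to $\mu$ and $\nu$. Let $s_k\to0$ be scales with $W_{\psi,\gamma}(s_k)\to0$ for all $\psi,\gamma$. Suppose that $P_k'$ has mean displacement $O(s_k)$ and $H_k=o(s_k)$. Then, along a subsequence, suitable Möbius images of $P_k'$ satisfy $\varphi_k(s_k/2)\to0$.*

*Proof.* Omit the agents with displacement $1$, who form a vanishing fraction. For the others, put $\xi_i=(x_i'-x_i)/s_k$ and $\eta_j=(y_j'-y_j)/s_k$. The empirical measures of $(x_i,\xi_i)$ and $(y_j,\eta_j)$ have bounded first moments. Along a subsequence, they converge to measures $\mu(dx)\alpha_x(d\xi)$ and $\nu(dy)\beta_y(d\eta)$ with finite first moments.

Let $\Lambda_k$ give mass $1/(s_knm)$ to each tuple $(x_i,\xi_i,y_j,\eta_j,g(x_i,y_j)/s_k)$. We claim that $\Lambda_k$ converges vaguely to
$$\Lambda=\sigma(dx,dy)\,\alpha_x(d\xi)\,\beta_y(d\eta)\,d\tau.$$
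Take $\psi\in\Psi$ and continuous functions $f(x,\xi)$ and $h(y,\eta)$ with values in $[0,1]$. Put $\tilde f=\int f\,d\alpha_x$ and $\tilde h=\int h\,d\beta_y$. By Lemma A.6, $\int fh\psi\,d\Lambda_k$ is within $4\gamma+o(1)$ of $K_{t_*}[f,h]$. The latter converges to $\iint K_{t_*}\tilde f\tilde h\,d\mu\,d\nu$, which is within $\gamma$ of $\int fh\psi\,d\Lambda$ by Lemma A.5. Since $\gamma$ is arbitrary, the claim follows.

By Taylor's formula, $g(x_i',y_j')/s_k=\tau+L+o(1)$ uniformly on compact sets of tuples. Hence each compact subset of the open set $\{\tau(\tau+L)<0\}$ eventually contains only flipped pairs. Its $\Lambda_k$-mass is then at most $H_k/s_k\to0$. Therefore
$$0=\Lambda\{\tau(\tau+L)<0\}=\int|L|\,d\sigma\,d\alpha_x\,d\beta_y.$$

By Lemma A.9, the differences between $\xi_i,\eta_j$ and the velocities of one Möbius field tend to zero in measure. Apply its flow for time $-s_k$. All but a vanishing fraction of the voters and of the candidates then have displacement $o(s_k)$. □

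### A.6 Completing the Proof

*First inequality.* Enumerate the families $W_{\psi,\gamma}$ as $W_1,W_2,\dots$. Let $J_l$ indicate that one of the two empirical distributions is at Prokhorov distance more than $1/l$ from its population distribution. Hoeffding's inequality on a finite partition gives $\mathbb EJ_l\le C_l/N$. Define
$$Z^{(l)}=Z_1+J_l+\sum_{i\le l}\sum_t tW_i(t).$$
By (1), $\mathbb EZ^{(l)}\le C_l/N$. It suffices to find one $l$ such that $\Delta\le l(H+Z^{(l)})$ for all $n,m$, all $P\in U^n\times V^m$, and all $P'$.

Suppose that there is a counterexample $(P_l,P_l')$ for every $l$, and put $\epsilon_l=H+Z^{(l)}$. Since $\Delta\le2$, we have $\epsilon_l<2/l$. Thus $H\to0$, $N\to\infty$, and eventually $J_l=0$, so the empirical distributions converge.

Let $s_l$ be the smallest scale at which some Möbius image of $P_l'$ has $\varphi(s_l)\le\pi_1$. It exists because $\varphi(1)=0$. Replace $P_l'$ by this image. Lemma A.4 gives $s_l\to0$, and Lemma A.8 gives
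$$l\epsilon_l<\Delta\le\text{mean displacement}\le C(s_l+\epsilon_l).$$

So $\epsilon_l=o(s_l)$. In particular, the mean displacement is $O(s_l)$, $H=o(s_l)$, and $W_i(s_l)\le\epsilon_l/s_l\to0$ for each fixed $i$. Since $\epsilon_l\ge1/N$, the number $s_l/2$ is eventually a scale. Lemma A.10 now contradicts the minimality of $s_l$.

*Second inequality.* Consider any Möbius image of $P'$. By (F1), a flipped pair satisfies $|g(x_i,y_j)|\le C\max(a_i,b_j)$.

For an agent, let $G(t)$ be the fraction of its sampled partners with $|g|\le t$. Given the agent, its mean is at most $C_0t$, where $C_0\ge1$. By Bernstein's inequality, $(G(t)/t-2C_0)_+$ is negligible. By monotonicity and (1), $G(t)\le4C_0t+Y$ for all $t\ge0$, where $\mathbb EY\le C/N$.

Charge each flipped pair to its more displaced agent. Then $H$ is at most $C$ times the mean displacement, plus the averages of $Y$ over voters and over candidates. Take the infimum over Möbius images, and let $Z$ be the sum of these two averages and $lZ^{(l)}$. □

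## B Remaining Proofs

We use Warren's bound [16]: $h\ge k$ real polynomials of degree at most $b$ in $k$ variables have at most $(4ebh/k)^k$ strict sign patterns.

### B.1 Lower Bound in Theorem 4.1

Suppose that $l$ independent voters are observed only through their cells in a fixed partition of $U$ into $k$ cells. Let $\hat x_i$ be any estimates. We claim that, for $l$ at least a constant $l_0$,
$$\mathbb E\inf_T\frac1l\sum_{i\le l}\delta(x_i,T\hat x_i)\ge ck^{-1/d}.\tag{2}$$

Condition on the observations and on any randomness of the estimator. The voters remain independent. For fixed $T$ and $s<1$, the probability that $\delta(x_i,T\hat x_i)<s$ is at most $Cs^d/\mu(\text{cell of }x_i)$. The expectation of this bound is at most $Cs^dk$.

The sets $\{(w,x):\delta(x,Tw)<s\}$, indexed by $T$, form a semialgebraic family of bounded complexity, so they have bounded VC dimension. The VC inequality for independent variables bounds the expected uniform deviation of their empirical frequencies by $C/\sqrt l$.

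Thus the largest fraction, over $T$, of voters with displacement below $s$ has mean at most $Cs^dk+C/\sqrt l$. Taking $s=ck^{-1/d}$ proves (2). The same argument for candidates gives $ck^{-1/(d+1)}$.

Given the candidates, the ballots partition the voters into at most $Cm^d$ cells, up to null sets. So the error is at least $c/m$. Given the voters, the candidates fall into at most $Cn^{d+1}$ cells, so the error is at least $c/n$. This gives $c/N$ without any changed entries, which suffices if $\varepsilon n<l_0$. Otherwise, the adversary sets the first $\lfloor\varepsilon n\rfloor$ ballots to zero. Applying (2) to these voters with $k=1$ gives $c\varepsilon$. The adversary uses whichever strategy gives the larger bound. □

### B.2 Proof of Theorem 4.2

If $A(P')=A(P)$, Theorem 3.2 gives a Möbius image with mean displacement at most $2Z$. By Markov's inequality, $\varphi(2Z/\pi_p)\le\pi_p$. Lemma A.8 with $H=0$ gives $\Delta_p\le C_p(Z+Z_p)$. This bound does not depend on $P'$ and has mean $O(1/N)$. □

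### B.3 Proof of Theorem 4.3

After the perturbation used in Lemma A.4, each Euclidean profile is a strict sign pattern of the $nm$ bilinear forms $\langle u_i,v_j\rangle$ in $D(n+m)$ variables. Since $nm/(n+m)\le N$, there are at most $\exp(C(n+m)\log2N)$ such profiles. This follows from Warren's bound, and is trivial when $nm<D(n+m)$.

Fix $P$ and a profile at Hamming distance $h$ from $A(P)$. By Chernoff's bound, it fits the observations at least as well as $A(P)$ with probability at most
$$\Big(1-h+2h\sqrt{q(1-q)}\Big)^M\le\exp\big(-Mh(1-2q)^2/2\big).$$
A union bound and integration give
$$\mathbb E\,H(A(P),A(\hat P))\le\frac{C(n+m)\log2N}{(1-2q)^2M}.$$
Now apply Theorem 3.2. □

### B.4 Proof of Theorem 5.2

Let $f=h\circ I$. Keep only the first $N$ voters and the first $N$ candidates, choose any configuration $\hat P$ with the resulting profile, and output $h(I(\hat y_1,\hat y_2))$. By Theorem 4.2 with $p=2$, the largest displacement after a suitable Möbius transformation tends to zero in probability. Since $I$ is invariant and $h\circ I$ is continuous, $f$ is recoverable.

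Conversely, let $f$ be recoverable, and fix two distinct balls. Choose a regular culture, on a large cube, whose set $V$ contains both. If a Möbius transformation $T$ is close to the identity, the image of this culture is again regular, and $A(TP)=A(P)$. The same estimates therefore approach both $f(y_1,y_2)$ and $f(Ty_1,Ty_2)$. These values agree almost surely, and by continuity they agree on all of $V\times V$.

Normalize the lifts of balls to have square $1$ for the form dual to $Q$. Then $-I$ is their inner product, and the lifts of distinct balls are independent. By Witt's theorem, the orthogonal group of this form is transitive on independent pairs with a given Gram matrix. The orbit map of a transitive Lie group action is open. Hence $f$ is locally constant on each set $\{I=t,\ y\ne y'\}$.

This set is given by $|z-z'|^2=r^2+r'^2+2trr'$. It is connected for $t>-1$. For $t\le-1$, it has the two components $r>r'$ and $r<r'$, on which $f$ agrees by symmetry. Pairs of equal balls are limits of distinct pairs with $I=-1$. Therefore $f=h\circ I$ for some $h$. Finally, $h$ is continuous because $I$ is a surjective submersion on pairs of distinct balls. □
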